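# MEANS, NORMS AND CONSISTENT ORDERING IN SYMMETRIC RELAXATION

Claude

*Autonomous unpublished manuscript*

## Uniqueness of the Arithmetic Rule

*The purpose of computing is insight, not numbers.*

R. W. Hamming, 1962

## 1. MOTIVATION

Labeling algorithms contain many choices that were made for convenience. A theory of such algorithms should tell us which choices are matters of implementation and which alter the computation itself.

Zucker, Leclerc and Mohammed [1] raised this question for continuous relaxation. They regarded the arithmetic averages in the classical rule [2] as one option among many, and replaced them by a general mean over neighbours and a general norm over labels. They then described relaxation as a process with two stages: the labels are first put in order, and the maximal ones are then selected. Their Equivalence Theorem gives conditions, valid throughout the family, under which the first stage is over. It does not say whether that stage ever ends.

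For the arithmetic rule with symmetric compatibilities, there is good reason to expect that it does. Pelillo [3] deduced from the Baum–Eagon inequality [4] that this rule increases a global measure of consistency. One might expect symmetry to do the same for the other rules. Indeed, on unambiguous labelings of a network without self-support, each rule considered here prefers whichever label increases a single global sum.

We show that this expectation fails for every other rule. We consider all weighted quasi-arithmetic means and all symmetric norms, with no smoothness assumptions. **Within this family, the arithmetic rule is the only one for which symmetric compatibilities guarantee convergence, a cost function, or (for almost all data) an end to the ordering stage.** Under any other rule, however close to the arithmetic one, a symmetric network can iterate an arbitrary Boolean circuit indefinitely. It does so with a tolerance on all its data that is independent of its size, and deciding whether its ordering stage ends is PSPACE-hard.

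The restrictions are as follows. The minimum, maximum and median are not quasi-arithmetic means and are not covered, although the maximum is covered as a norm. Our networks use unequal weights and some nodes with only one label. The counterexamples that survive arbitrary small perturbations also use self-support, that is, nodes that are their own neighbours. Without self-support we still obtain non-convergence, the absence of a cost function, and hardness, but by using specially chosen initial labelings.

Several earlier results are related. Stoddart, Petrou and Kittler [5] proposed a cost function for relaxation with product support; it is the normalized product, the geometric mean, that belongs to our family. Palaiopanos, Panageas and Piliouras [6] showed that linear multiplicative updates converge in congestion games, while exponential ones can cycle or be chaotic. Their cycles arise when two players overshoot together, whereas in ours only one bit changes at a time. Liang, Mohammadi and Zhang [7] found a $2\times3$ game in which a nonlinear evaluation of payoffs makes fictitious play cycle. Replicator dynamics with unrestricted payoffs can compute [8], and symmetric Hopfield networks can simulate computations that converge [9]. The question here is which rules symmetry restrains at all.

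## 2. BACKGROUND

A *network* is a finite undirected graph. Each node $i$ has a finite label set $\Lambda_i$ and a nonempty set of neighbours $J_i$, and each edge has a weight $C_{ij}=C_{ji}>0$. Node $i$ has *self-support* if $i\in J_i$. The compatibilities $r_{ij}(\lambda,\mu)\in[0,1]$ will always be *symmetric*:
$$r_{ij}(\lambda,\mu)=r_{ji}(\mu,\lambda).$$
A *labeling* assigns to each node a probability vector $p_i$ of certainties on $\Lambda_i$.

A *rule* is a pair $(\varphi,N)$. The function $\varphi:(0,1]\to\mathbb R$ is continuous and strictly increasing, and generates a quasi-arithmetic mean [10]. The geometric, harmonic and other power means of finite exponent are of this kind. The norm $N$ is defined on finitely supported sequences, is unchanged by permutations and changes of sign, and has $N(1,0,0,\dots)=1$. Such a norm satisfies
$$\max_s|u_s|\le N(u)\le\sum_s|u_s|.$$

The *support* that $j$ gives to label $\lambda$ at $i$ is
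$$s_{ij}(\lambda)=N\big((r_{ij}(\lambda,\mu)\,p_j(\mu))_{\mu\in\Lambda_j}\big).$$
Supports are combined by
$$S_i(\lambda)=\sum_{j\in J_i}C_{ij}\,\varphi(s_{ij}(\lambda)),\qquad Z_i=\sum_{j\in J_i}C_{ij},\qquad Q_i(\lambda)=\varphi^{-1}\big(S_i(\lambda)/Z_i\big),$$
and all nodes are updated together:
$$p_i^{k+1}(\lambda)=p_i^k(\lambda)\,\frac{Q_i^k(\lambda)}{\bar Q_i^k},\qquad \bar Q_i^k=\sum_\mu p_i^k(\mu)\,Q_i^k(\mu).\tag{1}$$
We also write $p'$ for the update of $p$.

The rule is *arithmetic* if $\varphi$ is affine and $N$ is the $\ell^1$ norm. This is equation (3) of [1], while the general rule makes its equation (4) precise.

## 3. CONSISTENTLY ORDERED LABELINGS AND THE UNIQUENESS THEOREM

We need three notions.

(i) Let $M_i^k$ be the set of labels of greatest certainty at node $i$ and iteration $k$. Following [1], a process *becomes consistently ordered* if every $M_i^k$ is eventually constant in $k$. From then on, further iteration cannot change the result of local maxima selection.

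(ii) A *cost function* is a continuous function $F$ on labelings such that $F(p')>F(p)$ whenever $p'\ne p$.

(iii) A *circuit iteration* consists of a Boolean circuit $\Gamma:\{0,1\}^n\to\{0,1\}^n$ and a word $w$. It computes $\Gamma(w),\Gamma^2(w),\dots$ and *stops* at the first of these words whose first bit is 1. Deciding whether it stops is PSPACE-hard, since $\Gamma$ may be the step function of a space-bounded Turing machine.

In both theorems below, compatibilities are symmetric and strictly positive. Self-support is allowed unless it is expressly excluded.

**Uniqueness Theorem**

*For a rule $(\varphi,N)$, the following are equivalent.*

*(a) The rule is arithmetic.*

*(b) On every network without self-support, for all compatibilities and initial labelings, the process converges.*

*(c) On every network without self-support, for all compatibilities, there is a cost function.*

*(d) On every network, for almost all compatibilities, the process converges and becomes consistently ordered from every initial labeling.*

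*(e) On every network, for almost all pairs of compatibilities and initial labelings, the process converges or becomes consistently ordered.*

**Universality Theorem**

*Fix a rule that is not arithmetic. There are $\varepsilon_0>0$ and a polynomial-time construction that turns any circuit iteration into a relaxation process with rational data, bounded degrees and bounded label sets, such that:*

*(a) if the iteration stops, the process becomes consistently ordered, and local maxima selection at designated nodes then gives the final word;*

*(b) otherwise, the process neither converges nor becomes consistently ordered;*

*(c) both statements remain true if each weight, compatibility and initial certainty is changed by at most $\varepsilon_0$, preserving symmetry and normalization.*

*In particular, deciding whether a process becomes consistently ordered is PSPACE-hard. Statements (a) and (b), and hence the hardness, can also be obtained without self-support.*

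We begin with the arithmetic rule, for which standard methods suffice. The ascent inequality is that of [3, 4], and convergence for a single node is due to Losert and Akin [11]. We use the following theorem of Absil, Mahony and Andrews [12]. Suppose that $G$ is real analytic on $\mathbb R^n$, that $c>0$, and that a bounded sequence satisfies
$$G(z^{k+1})-G(z^k)\ge c\,\|\nabla G(z^k)\|\,\|z^{k+1}-z^k\|,$$
with $G(z^{k+1})=G(z^k)$ only if $z^{k+1}=z^k$. Then the sequence converges.

**Proof that (a) implies (b)–(e).** Put $F(p)=\sum_iZ_i\bar Q_i$. This is a quadratic form with nonnegative coefficients, and symmetry gives $\partial F/\partial p_i(\lambda)=2Z_iQ_i(\lambda)$. Let $z=\sqrt p$, coordinatewise. Jensen's inequality, applied to the monomials of $F$, gives
$$F(p')-F(p)\ \ge\ F(p)\log\frac{F(p')}{F(p)}\ \ge\ 2\sum_iZ_i\bar Q_i\sum_\lambda p_i'(\lambda)\log\frac{p_i'(\lambda)}{p_i(\lambda)}\ \ge\ c\,\|z'-z\|^2.$$
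The last step holds because relative entropy dominates $\|z_i'-z_i\|^2$, and every $Q_i(\lambda)$ lies between the least compatibility and 1. Thus $F$ is a cost function.

Consider the polynomial
$$G(z)=F(z^2)-2\sum_i(\|z_i\|^2-1)\,Z_i\bar Q_i(z^2).$$
On labelings it equals $F$, and its gradient has entries $4Z_iz_i(\lambda)(Q_i(\lambda)-\bar Q_i)$. The entries of $z'-z$ are $z_i(\lambda)\big(\sqrt{Q_i(\lambda)/\bar Q_i}-1\big)$. Hence $\|\nabla G(z)\|$ is at most a constant times $\|z'-z\|$, and the process converges by [12]. Its limit is a fixed point.

For (d), it remains to show that for almost all compatibilities no fixed point has two equal positive certainties at one node. The limit then has a unique maximal label at each node, and that label is eventually maximal along the process.

Specify which labels have positive certainty, and which two are tied. Without the tie these labelings form an open face, of dimension $D$ say. With it they form a manifold of dimension $D-1$. Such a labeling is fixed exactly when, at each node, $Q_i$ is constant on the labels of positive certainty. These are $D$ linear equations in $r$.

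The equations are independent. Choose $j\in J_i$ and add $g(\lambda)$ to $r_{ij}(\lambda,\mu)=r_{ji}(\mu,\lambda)$, or add $g(\lambda)+g(\mu)$ if $j=i$. This changes the differences of $Q_i$ arbitrarily, and changes no differences at other nodes. The solutions $(p,r)$ therefore form a manifold of dimension one less than the space of compatibilities, and its projection to that space is null. There are finitely many specifications, so (d) follows. Clearly (d) implies (e). ∎

## 4. ONE-WAY INFLUENCE AND THE CELL LEMMA

A symmetric edge carries influence in both directions. We shall show that under any non-arithmetic rule, the return influence can be directed to a place where it does no harm. Symmetric edges then act as one-way wires.

A *threshold system* consists of bits $a_i\in\{0,1\}$ and directed wires. There is at most one wire between any two bits, none from a bit to itself, and at most ten at each bit. Bit $i$ has the *field*
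$$h_i(a)=b_i+\sum_{j\to i}W_{ij}a_j,\qquad W_{ij}\in\{\pm1,\pm2\},\quad b_i\in\{\pm\tfrac12,\pm\tfrac32,\pm\tfrac52\}.$$
Thus $|h_i|\ge\frac12$, and $h_i$ does not depend on $a_i$.

Each bit will be represented by a *cell* of four nodes. One of them, the *main node*, has labels including 0 and 1. For that node we put
$$x_i=\log\frac{p(1)}{p(0)}.$$

**Cell Lemma**

*Fix a rule that is not arithmetic. There are constants $v,V,\varepsilon>0$ and $L>\max(V,1)$, and a set of positive labelings of a cell, called* quiet, *with the following properties.*

*A quiet cell has $|x_i|\ge L$. Its* value *is 1 if $x_i>0$ and 0 otherwise. Each of its nodes has a unique maximal label determined by the value, and the main node gives the value a certainty above $\frac12$. For either value and every $R$, the quiet labelings with $|x_i|>R$ contain a nonempty open set.*

*Every threshold system has a symmetric network with one cell per bit and one further edge per wire, whose weights and compatibilities come from a fixed finite list. Change these parameters by at most $\varepsilon$, keeping compatibilities in $[0,1]$, and start with all cells quiet. Then at every iteration $k$:*

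*(i) $|x_i^{k+1}-x_i^k|\le V$, and $p^k(0)+p^k(1)\ge\frac14$ at each main node;*

*(ii) if all cells other than $i$ are quiet, with values $a$, then $x_i^{k+1}-x_i^k$ has the sign of $h_i(a)$ and magnitude at least $v$;*

*(iii) if cell $i$ is quiet and $|x_i^{k+1}|\ge L$, then it is quiet at $k+1$;*

*(iv) for every $\ell$ there is $\tau\ge\ell$, depending only on $\ell$ and the rule, such that a cell which is quiet at $k$, and has $|x_i|\ge L$ at iterations $k+\ell,\dots,k+\tau$, is quiet at $k+\tau$.*

**Proof.** There are two constructions, according to whether $\varphi(N(u,w))$ is a sum of a function of $u$ and a function of $w$ on $(0,\frac12]^2$.

In both, degrees are bounded and parameters come from a finite list. Every $Q_i(\lambda)$ will stay in a fixed interval $[q,1]$ with $q>0$, and all supports will stay in a compact interval on which $\varphi$ is continuous. We use three consequences, each uniform in the size of the system.

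- The first bound in (i) holds with $V=\log(1/q)$.
- A positive lower bound on $|S_i(\lambda)-S_i(\mu)|$ gives one on $|\log(Q_i(\lambda)/Q_i(\mu))|$.
- A change of at most $\varepsilon$ in the parameters changes each support by at most $\varepsilon$. Its effect on $S_i$ and $\log Q_i$ therefore tends to zero with $\varepsilon$.

Write $D_i=S(1)-S(0)$ at the main node of cell $i$. It has the sign of the increment of $x_i$.

A *bias node* is a node with one label, joined only to a main node. Its compatibilities with labels 0 and 1 are $g_0,g_1\in[\frac12,1]$, and its compatibility with any other label is 1. With weight $B$ it adds $B(\varphi(g_1)-\varphi(g_0))$ to $D_i$. For large enough $B$, this can be made any number in a prescribed bounded interval.

### Case I: $\varphi(N(u,w))$ is not such a sum

There are then $\alpha_0,\alpha_1,\gamma_0,\gamma_1\in(0,1]$ for which the table $T(a,b)=\varphi(N(\alpha_a/2,\gamma_b/2))$ satisfies
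$$\Delta:=T(1,1)-T(1,0)-T(0,1)+T(0,0)\ne0.\tag{2}$$
Exchanging $\gamma_0$ and $\gamma_1$ reverses the sign of $\Delta$.

*The network.* The main node has labels $0,1,*$. The extra label will absorb the return influence. The node has self-support of weight 1, with $r(a,*)=r(*,a)=1$ for $a=0,1$ and all other entries 0. It has a bias node of weight $\eta B$. It is also joined to two one-label *anchors*, each of weight $\omega/2$, whose compatibilities with $0,1,*$ are $1,1,\frac1{10}$. The constants $\omega,\eta\in(0,1)$ are chosen below.

A wire $j\to i$ becomes an edge of weight $\eta|W_{ij}/\Delta|$ between the two main nodes. Writing the label of $j$ first, its compatibilities are
$$r(a,\mu)=\alpha_a,\qquad r(*,b)=\gamma_b,\qquad r(*,*)=1\qquad(a,b\in\{0,1\},\ \mu\in\{0,1,*\}).$$
The $\gamma$'s are ordered so that $\Delta$ has the sign of $W_{ij}$. All supports along wires are at least one third of the least of these entries.

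*The field.* Call a main node *ideal* with value $a$ if $p(a)=p(*)=\frac12$. Suppose that all main nodes other than that of cell $i$ are ideal. Self-support and anchors contribute nothing to $D_i$, since they treat 0 and 1 alike. An incoming wire contributes
$$\eta|W_{ij}/\Delta|\,\big(T(a_j,1)-T(a_j,0)\big)=\eta W_{ij}a_j+\eta\cdot\text{constant}.$$
An outgoing wire gives label $a$ the support $\alpha_aN(\frac12,\frac12)$, whatever the value at its other end. It too contributes $\eta$ times a constant.

These constants are bounded and do not depend on $\omega$ or $\eta$. Choose $B$ and the biases so that $D_i=\eta h_i(a)$. This identity holds whatever the labeling of cell $i$ itself.

By continuity there is $\delta\in(0,\frac1{10})$, independent of $\omega$ and $\eta$, such that
$$|D_i-\eta h_i(a)|\le\eta/8\tag{3}$$
whenever the certainties at the other main nodes are within $\delta$ of ideal.

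*The extra label.* Let $t=p(*)$ lie in $[\frac14,\frac34]$, and put
$$\nu=\frac{N(p(0),p(1))}{1-t}\in[\tfrac12,1].$$
Self-support gives $t$ to labels 0 and 1, and gives $(1-t)\nu\ge\frac18$ to $*$. If $\omega=\eta=0$, then (1) yields exactly $t'=\nu/(1+\nu)$.

If $\omega>0$ and $\eta=0$, the anchors strictly raise $Q(0)=Q(1)$ and strictly lower $Q(*)$. By compactness we can fix a small $\omega$, and then $\sigma\in(0,\delta/4)$, such that in this situation
$$\frac{\nu}{1+\nu}-\frac\delta4\le t'\le\frac{\nu}{1+\nu}-2\sigma.$$
Now choose $\eta>0$, and then $\varepsilon$, so small that together they change $t'$ by at most $\sigma$, whatever the neighbours' labelings. In the actual process we then have
$$\frac{\nu}{1+\nu}-\frac\delta2\le t'\le\frac12-\sigma.\tag{4}$$
Thus $t$ remains in $[\frac14,\frac34]$. All supports stay bounded below, and (i) follows.

*Quiet cells.* Take $L>\max(V,1)$ with $e^{-L}<\sigma$. Call the cell quiet if
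$$|x_i|\ge L\quad\text{and}\quad\tfrac12-\tfrac34\delta\le t\le\tfrac12-\sigma.$$
The main node of a quiet cell is within $\delta$ of ideal and gives its value a certainty above $\frac12$. The required open sets clearly exist.

If $|x_i^k|\ge L$, then $\nu\ge1-e^{-L}$, so (4) puts $t^{k+1}$ in the quiet range. This proves (iii), and (iv) with $\tau=\ell+1$.

Finally, reduce $\varepsilon$ so that the perturbation changes $D_i$ by at most $\eta/8$. When the other cells are quiet, (3) shows that $D_i$ has the sign of $h_i(a)$ and $|D_i|\ge\eta/4$. This proves (ii).

### Case II: $\varphi(N(u,w))$ is such a sum

An example is the root mean square with the Euclidean norm. For $u,w,y\in(0,\frac12]$ we have
$$\varphi(N(u,w))-\varphi(N(u,y))-\varphi(N(y,w))+\varphi(N(y,y))=0.$$
Letting $y\to0$ shows that $\varphi$ has a finite limit at 0. Subtracting a constant does not change the mean, so we may take $\varphi$ continuous on $[0,1]$ with $\varphi(0)=0$. Then
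$$\varphi(N(u,w))=\varphi(u)+\varphi(w)\qquad(0\le u,w\le\tfrac12).$$
If $N$ were $\ell^1$, this would be Cauchy's equation, $\varphi$ would be linear on $[0,1]$, and the rule would be arithmetic. Hence $N$ is not $\ell^1$.

Let $\mathbf 1_m$ be the vector of $m$ ones. If $N(\mathbf 1_m)=m$, then for $u\in[0,1]^m$,
$$m\le N(u)+N(\mathbf 1_m-u)\le N(u)+m-\sum_su_s,$$
so $N$ agrees with $\ell^1$ in dimension $m$. There is therefore a least $m\ge2$ with $N(\mathbf 1_m)<m$, and $N$ agrees with $\ell^1$ in dimension $m-1$.

The uniform distribution on $m$ labels has norm less than 1, while a point mass has norm 1. We can thus choose positive probability vectors $\pi^0,\pi^1$ on $m$ labels, each with a unique largest entry, whose norms $\nu_0,\nu_1$ differ.

The function $\gamma\mapsto\varphi(\gamma\nu_1)-\varphi(\gamma\nu_0)$ tends to zero with $\gamma$ and is nonzero at 1. So there are $\gamma_0,\gamma_1\in(0,1]$ for which $T(a,b)=\varphi(\gamma_b\nu_a)$ satisfies (2). A cell will communicate through the norm of a certainty vector.

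*The network.* The main node has labels 0 and 1, and a bias node of weight $B$. The cell also contains a *relay* with labels $1,\dots,m$. Within the cell, the relay has three edges:

- an edge of weight 1 to a one-label anchor, with all compatibilities 1;
- self-support of weight $\eta$, with $r(s,s')=1$ for $s\ne s'$ and $r(s,s)=0$;
- an edge of weight $\eta$ to the main node, with $r(a,s)\in(0,1)$ defined by
$$\varphi(r(a,s))=\varphi(1)-\varphi(1-\pi^a_s).\tag{5}$$

By the choice of $m$, self-support gives label $s$ exactly $1-p(s)$.

A wire $j\to i$ becomes an edge of weight $|W_{ij}/\Delta|$ from the relay of $j$ to the main node of $i$. Its compatibilities are $r(s,b)=\gamma_b$, with the $\gamma$'s ordered as before. This edge gives the same support to every label of the relay.

The anchor bounds $Q$ below at the relay, and all supports at the other nodes are bounded below. This gives (i).

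*The field.* If each relay feeding cell $i$ has labeling $\pi^{a_j}$, then its wire contributes $W_{ij}a_j$ plus a constant to $D_i$. Choose $B$ and the biases so that wires and bias together contribute $h_i(a)$. The edge to the cell's own relay contributes at most $\eta\varphi(1)$ in magnitude.

For a positive relay labeling $p$, put
$$\xi_s=\log\frac{p(s)}{\pi^a_s},\qquad E_a(p)=\max_s\xi_s-\min_s\xi_s.$$
This is Hilbert's projective distance from $p$ to $\pi^a$. Choose $\delta>0$ so small that $E_a(p)\le2\delta$ forces $p$ to have the same unique maximal label as $\pi^a$. Require also that, if $E_{a_j}\le2\delta$ at all relays feeding cell $i$, wires and bias contribute within $\frac18$ of $h_i(a)$.

Call a cell quiet if $|x_i|\ge L$ and $E_a\le2\delta$ at its relay, where $a$ is given by the sign of $x_i$. The stated properties of quiet cells hold. So does (ii), once $\eta\varphi(1)\le\frac18$ and $\varepsilon$ is small.

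*The relay follows the main node.* We claim that the remaining constants can be chosen so that, for some $c>0$,
$$E_a(p')\le\max\{E_a(p)-c,\ 2\delta\}\tag{6}$$
whenever $|x_i|\ge L$ and $a$ is given by the sign of $x_i$.

Since $p$ and $\pi^a$ both sum to 1, there is $\theta\in(0,\delta)$ such that $E_a\ge\delta$ implies both $\max\xi_s\ge2\theta$ and $\min\xi_s\le-2\theta$.

Consider first an idealized step, in which the parameters are unperturbed and the main node is certain of $a$. By (5), the relay has
$$S(s)=S^*+\eta\big[\varphi(1-p(s))-\varphi(1-\pi^a_s)\big],$$
where $S^*$ is independent of $s$ and lies between $\varphi(1)$ and $Z\varphi(1)$. Put
$$e_s=\log\frac{Q(s)}{\varphi^{-1}(S^*/Z)}.$$
Up to a common additive constant, which does not affect $E_a$, the step replaces $\xi_s$ by $\xi_s+e_s$. The sign of $e_s$ is opposite to that of $\xi_s$.

Fix $\eta$ so small that $|e_s|\le\theta/4$ always. Since $\varphi$ is strictly increasing, there is then $c\in(0,\theta/4]$ such that $|e_s|\ge c$ whenever $|\xi_s|\ge\theta$.

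Suppose that $E_a\ge\delta$. Every $\xi_s\ge\theta$ falls by at least $c$, and every other $\xi_s$ ends below $5\theta/4$. The maximum therefore falls by at least $c$. Likewise the minimum rises by at least $c$, so $E_a$ falls by at least $2c$. If instead $E_a<\delta$, its new value is at most $\delta+\theta/2$.

Take $L>\max(V,1)$ so large, and $\varepsilon$ so small, that each actual $\log Q(s)$ is within $c/2$ of its idealized value. The new $E_a$ is then altered by at most $c$, which proves (6).

Because $V<L$, the sign of $x_i$ cannot change while $|x_i|\ge L$. Thus (6) gives (iii). For (iv), $E_0$ and $E_1$ are bounded on quiet cells and change by at most $V$ per iteration. At $k+\ell$ they are therefore bounded in terms of $\ell$, and (6) restores $E_a\le2\delta$ within a bounded number of further iterations. ∎

## 5. SERIAL RUNS AND THE PROOFS OF THE THEOREMS

The Cell Lemma controls a cell only while the others are quiet. We therefore use computations in which one bit changes at a time.

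A bit is *excited* if $a_i=0$ and $h_i(a)>0$, or if $a_i=1$ and $h_i(a)<0$. A *serial run* is a sequence $a^0,a^1,\dots$ in which each state has at most one excited bit, and the next state is obtained by flipping it. The run ends when no bit is excited. It is *$K$-spaced* if at least $K$ other flips occur between any two flips of the same bit.

**Tracking Lemma**

*Fix a rule that is not arithmetic. There are $K$ and $R$, depending only on the rule, with the following property. Take a threshold system with a $K$-spaced serial run, and its network from the Cell Lemma, perturbed by at most $\varepsilon$. Start with all cells quiet, with values $a^0$ and all $|x_i|>R$. Then there are iterations $0=k_0<k_1<\cdots$ at which all cells are quiet with values $a^0,a^1,\dots$. Moreover:*

*(a) if the run ends, the process becomes consistently ordered, and the maximal labels of the main nodes form the last state;*

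*(b) otherwise, it never becomes consistently ordered, and $p^{k+1}-p^k$ does not tend to zero.*

**Proof.** Put $\ell=\lceil(2L+V)/v\rceil$ and take $\tau$ from (iv). Choose integers $P$ and $K$ with
$$vP\ge2V\tau,\qquad Kv\ge2V,$$
and set $R=L+VP$. Call $|x_i|-L$ the *depth* of cell $i$.

We prove by induction that at $k_t$ all cells are quiet with values $a^t$, and that the excited cell, if any, has depth at least $VP$. This holds at $k_0$.

Let $i$ be excited in $a^t$. While all cells are quiet, (i) and (ii) show that cell $i$ loses between $v$ and $V$ of its depth per iteration, and every other cell gains at least $v$. By (iii), all cells stay quiet until the depth of $i$ becomes negative. Let $k$ be the last iteration before this happens. Then $k\ge k_t+P$ and $|x_i^k|<L+V$.

At $k$, every other cell has depth at least $vP\ge2V\tau$. By (i) and (iii), those cells stay quiet with unchanged values through $k+\tau$. By (ii), $x_i$ keeps moving in the same direction by at least $v$ per iteration. From $k+\ell$ to $k+\tau$ it therefore has the opposite sign and magnitude at least $L$. By (iv), all cells are quiet at $k_{t+1}=k+\tau$, with values $a^{t+1}$.

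Between $k_t$ and $k_{t+1}$, every cell other than $i$ has gained depth at least $vP-V\tau\ge vP/2$. If the next excited cell has never flipped, its depth still exceeds $VP$. Otherwise it has made this gain at least $K$ times since its last flip, and its depth is at least $KvP/2\ge VP$. This completes the induction.

If the run ends, (ii) and (iii) keep all cells quiet forever, with fixed values. This gives (a).

Otherwise some bit $i$ flips infinitely often, and so does the maximal label of its main node. Each flip includes an iteration with $|x_i^k|\le V$ and $|x_i^{k+1}-x_i^k|\ge v$. At those iterations $p(0)$ and $p(1)$ are bounded away from zero, by (i). Hence $p^{k+1}-p^k$ cannot tend to zero. ∎

Self-support can be removed by *doubling* the network. Replace each node $i$ by $i^+$ and $i^-$, and join $i^+$ to $j^-$ whenever $j\in J_i$, with the original weight and compatibilities. The new network is symmetric and bipartite. If both copies of each node start with its original labeling, both follow the original process exactly.

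**Completion of the proof of the Uniqueness Theorem.** Suppose that the rule is not arithmetic. Take $n\ge\max(3,K+1)$ bits in a ring, with
$$h_1=\tfrac12-a_n,\qquad h_i=a_{i-1}-\tfrac12\quad(2\le i\le n).$$
From the zero state, the bits flip in the order $1,2,\dots,n,1,2,\dots$ forever. This run is serial and $K$-spaced.

The permitted perturbations contain a nonempty open set of symmetric compatibilities with entries in $(0,1)$. The permitted initial labelings also contain a nonempty open set. On the product of these sets, the Tracking Lemma shows that the process neither converges nor becomes consistently ordered. So (e) fails, and with it (d).

Double one such process. It does not converge, so (b) fails. If the doubled network had a cost function, that function would converge along the process. By continuity of (1), every limit point would be fixed. Compactness would then give $p^{k+1}-p^k\to0$, contrary to the Tracking Lemma. So (c) fails too. ∎

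**Proof of the Universality Theorem.** We turn a circuit iteration $(\Gamma,w)$ into a $K$-spaced serial run. The method is the familiar one of requests and acknowledgements in speed-independent circuits [13].

We may assume that $\Gamma$ consists of NOR gates with one input or two distinct inputs, that each signal feeds at most two gates, and that the outputs are distinct gates feeding no others. We may also assume that the iteration does not stop at $\Gamma(w)$, since otherwise unconnected bits holding that word will do.

Take three copies $\Gamma_0,\Gamma_1,\Gamma_2$, with the outputs of $\Gamma_j$ serving as the inputs of $\Gamma_{j+1}$. Indices are taken modulo 3.

*Stages.* Each gate is represented by a *stage*, which receives an entry bit $e$ and has the eight bits below. Here $\zeta$ is the sum of the bits $y_3$ belonging to the gates that feed it.

| Bit | Field | Meaning |
|---|---|---|
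| $u$ | $e-\zeta-\frac12$ | request to store 1 |
| $\bar u$ | $2e+\zeta-\frac52$ | request to store 0 |
| $y_1$ | $u-\bar u+y_3-\frac12$ | memory |
| $y_2$ | $y_1-\frac12$ | memory |
| $y_3$ | $y_2-\frac12$ | memory |
| $f$ | $u+y_3-\frac32$ | 1 has been stored |
| $\bar f$ | $\bar u-y_3-\frac12$ | 0 has been stored |
| $e^+$ | $f+\bar f-\frac12$ | exit |

A stage is *low* if its three memory bits agree and all its other bits, including $e$, are 0. None of the eight bits of a low stage is excited, whatever $\zeta$ may be.

Suppose that $e$ rises in a low stage. Exactly one request becomes excited, according to the value of the NOR gate, and it rises. If the memory holds the other value, then $y_1,y_2,y_3$ flip in turn. Next the matching bit $f$ or $\bar f$ rises, and then the exit. If $e$ later falls, with $\zeta$ unchanged, then the request, the acknowledgement and the exit fall in turn, and the memory is retained. Only one bit of the stage is excited at any time.

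*Blocks.* Chain the stages of $\Gamma_j$ in topological order, with the exit of each as the entry of the next. After the last exit, add a bit computing

(last exit) AND NOT ($y_3$ of the first output gate).

Follow it by a chain of $K$ copying bits, the last of which is $o_j$. Let the entry of the first stage be a bit with field $\frac12-o_{j+1}$. All these bits form *block $j$*. The resulting system meets the restrictions of Section 4.

Start with all non-memory bits of blocks 0 and 1 equal to 0. The output memories of block 1 hold $w$, and the other memories of these two blocks hold 0. Put block 2 in the state reached by rising on input $w$, so that $o_2=1$. The only excited bit is the entry of block 0. The blocks now act in the repeating order

0 rises, 2 falls, 1 rises, 0 falls, 2 rises, 1 falls.

Whenever block $j$ rises, the stages of block $j+1$ are low. When a memory in block $j$ changes, the later stages of block $j$ are also low, and the last exit is 0. A memory change therefore excites nothing outside its own stage. The same observation shows that the inputs of a block stay fixed from the start of its rise to the end of its fall. Hence the run is serial, and each rise applies $\Gamma$ once.

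A rise fails to reach $o_j$ exactly when its first output is 1. The run then ends with the final word in the output memories of block $j$. To make the designated nodes independent of $j$, modify $\Gamma$ beforehand so that it holds the final word unchanged for three further steps before raising a separate stopping bit. All three blocks then contain that word.

Each bit flips at most once in a rise or fall of its block. Between two such passes, the other blocks make at least $K$ flips. The run is therefore $K$-spaced, and the Tracking Lemma gives (a) and (b).

*Data.* For a fixed rule, the weights and compatibilities come from a finite list. Replace them once and for all by positive rationals within $\varepsilon/2$, with compatibilities in $(0,1)$. For each of the two values, fix a rational labeling in the interior of the set of quiet labelings with $|x_i|>R$. These finitely many choices do not depend on the circuit. The construction therefore takes polynomial time, and (c) holds for some $\varepsilon_0>0$ depending only on the rule. Doubling gives (a) and (b) without self-support. ∎

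Under the arithmetic rule, part (d) of the Uniqueness Theorem shows that no process can fail to become consistently ordered in this stable way. Under every other rule in the family such processes exist, and no valid stopping criterion based on consistent ordering can ever apply to them. We leave open whether they can always be found, with an open set of data, on networks without self-support.
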